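# Limits of the trace test for SOS relaxations of sensor network localization

Claude

*Autonomous unpublished manuscript*

**Abstract** Gouveia and Pong proved that a sensor with zero individual trace at a relative interior solution of the sparse sum of squares (SOS) relaxation has the same position in all solutions. They left the converse open. We disprove it with a noiseless planar network of four sensors, which is a counterexample at every relaxation order. In larger networks the test can reject every sensor although all but nine are exactly positioned, and no test of bounded radius recognizes all exactly positioned sensors. For the dense relaxation, we give a counterexample at each order $r\ge2$ and show that one additional order certifies every missed sensor. Finally, for each sufficiently large order, the converse fails for the dense relaxation on an open set of configurations of a suitable graph. Genericity therefore does not restore it.

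**Keywords** Sensor network localization · Sum of squares relaxation · Individual trace · Generic configuration

## 1 Introduction

A planar sensor network consists of *sensors* $1,\dots,m$ and *anchors* $m+1,\dots,n$, with true positions $p_i\in\mathbb R^2$, and a set $\mathcal A$ of edges. The localization problem asks for the sensor positions, given the anchor positions and the lengths $d_{ij}$, $(i,j)\in\mathcal A$. All networks in this paper are *noiseless*, meaning that $d_{ij}=\|p_i-p_j\|$.

Convex relaxations of this problem include the semidefinite programming (SDP) relaxation [2], its edge-based version ESDP [19], and Nie's dense and sparse SOS relaxations [12]. A relaxation often positions only some sensors correctly, and one wants to know which. The usual certificate is a vanishing *individual trace* [2, 17, 19]. Pong and Tseng [14] proved that for noiseless ESDP this certificate is necessary as well as sufficient. Pong [13] extended their result to ESDP with lower bound constraints.

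Gouveia and Pong [4, Theorem 3] proved sufficiency for the sparse-SOS relaxation and left necessity open. They obtained it for sensors joined to an anchor by a path of invariant sensors, that is, sensors whose positions agree in all solutions [4, Theorem 4]. We show that this hypothesis cannot be dropped, and we examine four possible remedies.

- *Raising the order.* One network with four sensors is a counterexample at every order of the sparse hierarchy (Theorem 1).
- *Changing the test.* No test that inspects a bounded neighborhood of a sensor recognizes all invariant sensors of the sparse relaxation (Corollary 2).
- *Using the dense relaxation.* There is a counterexample with $4r-1$ sensors at each order $r\ge2$ (Theorem 3). The missed sensors are always certified at order $r+1$ (Theorem 2).
- *Assuming genericity.* For the dense relaxation of each sufficiently large order, there is an open set of counterexamples (Theorem 4).

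Sections 2 and 3 fix notation and describe the relaxations. Section 4 treats the sparse relaxation, Sect. 5 the dense relaxation, and Sect. 6 generic networks.

## 2 Notation

The variable $x_i=(x_i^1,x_i^2)$ is the position of sensor $i$. For an anchor, $x_i$ denotes the constant $p_i$. The *edge polynomials* are $g_{ij}=\|x_i-x_j\|^2-d_{ij}^2$, and a *realization* is a common real zero of them. The set of edges between sensors is $\mathcal A^s$. As in [4], each component of the graph contains an anchor and each sensor has a sensor neighbor.

A *block* is a set $B$ of sensors. We write $\mathbb R[x_B]_t$ for the polynomials of degree at most $t$ in their coordinates. The symbol $\triangle$ denotes symmetric difference.

## 3 SOS relaxations and the trace test

### 3.1 The relaxations

Fix a family of blocks and an integer $r\ge2$. A *solution of order $r$* is a linear functional $L$ on $\sum_B\mathbb R[x_B]_{2r}$ such that $L(1)=1$ and, for every block $B$,

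$$
L(h^2)\ge0\quad(h\in\mathbb R[x_B]_r),\qquad L(hg_{ij})=0\quad(h\in\mathbb R[x_B]_{2r-2},\ g_{ij}\in\mathbb R[x_B]_2).
$$

The *dense* relaxation has a single block containing all sensors, and its solution set is $\mathcal S_r$. The *sparse* relaxation has the blocks $\{i,j\}$, $(i,j)\in\mathcal A^s$, and its solution set is $\mathcal S_r^{\rm sp}$.

For $r=2$ these are the sets $\mathcal S_{\rm mom}$ and $\mathcal S_{\rm spmom}$ of [4], with moments $y_s=L(s)$. Indeed, Nie's relaxations minimize $\sum L(g_{ij}^2)$, and the minimum is zero. By the Cauchy–Schwarz inequality, $L(g_{ij}^2)=0$ is equivalent to the equations above.

### 3.2 Individual traces

A solution $L$ places sensor $i$ at $L(x_i)$, and its $i$th individual trace is

$$
\operatorname{Tr}_i(L)=L(\|x_i\|^2)-\|L(x_i)\|^2 .
$$

Evaluation at $p$ is a solution, so an invariant sensor is always placed at $p_i$. Define

$$
\mathcal I_r=\{i: L(x_i)=p_i\ \ \forall L\in\mathcal S_r\},\qquad \mathcal Z_r=\{i:\operatorname{Tr}_i(L)=0\ \ \forall L\in\mathcal S_r\},
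$$

and define $\mathcal I_r^{\rm sp},\mathcal Z_r^{\rm sp}$ likewise. The trace is concave and nonnegative, so it vanishes at a relative interior solution exactly when it vanishes at all solutions. Thus $\mathcal Z$ is the set of sensors that the test accepts. The argument of [4, Theorem 3] gives $\mathcal Z\subseteq\mathcal I$ for each relaxation. The question is whether equality holds.

### 3.3 Null polynomials

Given a solution $L$, call $f\in\mathbb R[x_B]_r$ *null* if $L(f^2)=0$. The null polynomials of a block form a vector space that contains its edge polynomials. We need a version of the familiar ideal property of moment kernels (cf. [9]) that reaches the top degree.

**Lemma 1** *Suppose each sensor of $B$ is joined to an anchor by a path whose sensors lie in $B$. If $f\in\mathbb R[x_B]_r$ is null, then $L(fh)=0$ whenever $fh\in\mathbb R[x_B]_{2r}$. If $\deg(fh)\le r$, then $fh$ is also null.*

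*Proof* Let $\deg f\le r-1$. For an edge $(i,j)$ on such a path,

$$
L(f^2\|x_i-x_j\|^2)=d_{ij}^2L(f^2)=0,
$$

so both coordinates of $f\,(x_i-x_j)$ are null. Summing along the path shows that $fx_i^1$ and $fx_i^2$ are null. By induction, every multiple of $f$ of degree at most $r$ is null. The first assertion follows by splitting each monomial of $h$ into two factors and applying Cauchy–Schwarz. □

The hypothesis holds for the dense block and for every block in Theorem 1. We use the lemma there without further mention.

**Example 1** A *switch* is a sensor $s$ adjacent to two anchors that are not collinear with it. These two edges allow two positions, which we label $s^{(0)}$ and $s^{(1)}$. Any two distinct points can be obtained in this way. Write

$$
x_s=s^{(0)}+b_s\,(s^{(1)}-s^{(0)})+\lambda_s e,
$$

where $e$ is a unit vector along the anchor line. The difference of the two edge polynomials is a nonzero multiple of $\lambda_s$. At $\lambda_s=0$, each is a nonzero multiple of $b_s^2-b_s$. Hence $\lambda_s$ and $b_s^2-b_s$ are null. We may therefore set $\lambda_s=0$ and treat the *label* $b_s$ as a Boolean variable.

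## 4 The sparse relaxation

For an integer $R\ge0$, let $\mathcal N_R$ have the four anchors $(\pm1,\pm2)$, a sensor $k$ with $p_k=(0,0)$, and the following switches.

| switch | position 0 (true) | position 1 | adjacent anchors |
|---|---|---|---|
| $s$ | $(-1,0)$ | $(3,0)$ | $(1,\pm2)$ |
| $t$ | $(1,0)$ | $(-3,0)$ | $(-1,\pm2)$ |
| $v_j$, $-R\le j\le R$ | $(j,3+\lvert j\rvert)$ | $(j,1-\lvert j\rvert)$ | $(\pm1,2)$ |

The edges between sensors form the cycle $k,s,v_{-R},\dots,v_R,t,k$. In particular, $\mathcal N_0$ has four sensors.

**Theorem 1** *The network $\mathcal N_R$ has a unique realization. For every $r\ge2$, its set $\mathcal S^{\rm sp}_r$ is a segment $\{L_\theta:0\le\theta\le\frac12\}$ on which*

$$
L_\theta(x_k)=p_k,\qquad \operatorname{Tr}_k(L_\theta)=8\theta .
$$

*Moreover, $\mathcal I^{\rm sp}_r=\{k\}$ and $\mathcal Z^{\rm sp}_r=\emptyset$.*

*Proof* Let $L\in\mathcal S_r^{\rm sp}$. An edge between two switches has the correct length exactly when their labels agree. For $v_j,v_{j+1}$ this holds because both are reflected in the same line. For $s,v_{-R}$, equal labels give squared length $(R-1)^2+(R+3)^2$, while unequal labels give $2(R-1)^2$ or $2(R+3)^2$. The pair $t,v_R$ is symmetric.

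For such an edge with labels $b,b'$, we therefore have a null polynomial $Ab(1-b')+A'b'(1-b)$ with $A,A'\ne0$. Multiplying by $b$ and by $b'$ gives $L(b(1-b'))=L(b'(1-b))=0$. So $b-b'$ is null.

Now consider the block $\{k,s\}$. Write $x_k=(\xi,\eta)$, $b=b_s$ and $c=\xi+1-4b$. The edge polynomial becomes $g=c^2+\eta^2-1$. Modulo multiples of $b^2-b$ and $g$ of degree at most four,

$$
\begin{aligned}
\xi^3-4\xi&\equiv(1-c^2)(3-c)+12b(c+1)^2\\
&\equiv2\eta^2+\tfrac12\eta^2(1-c)^2+\tfrac12\eta^4+12b^2(c+1)^2 .
\end{aligned}\tag{1}
$$

Thus $L(\xi^3-4\xi)\ge0$. The block $\{k,t\}$ is the mirror image under $\xi\mapsto-\xi$ and gives the opposite inequality. So $L$ vanishes on every square in (1). Combining this with $g$, we obtain the null polynomials

$$
\eta,\qquad b^2-b,\qquad b(\xi-2),\qquad \xi^2+2\xi-8b. \tag{2}
$$

By symmetry, $\xi^2-2\xi-8b_t$ is null. With $\theta=L(b_s)$ and $\theta'=L(b_t)$, it follows that

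$$
L(\xi)=2(\theta-\theta'),\qquad L(\xi^2)=4(\theta+\theta'). \tag{3}
$$

The relations (2) reduce every polynomial of the block to a combination of $1,\xi,b$, without raising degrees. They vanish at the three points with $\eta=0$ and $(\xi,b)=(2,1),(-2,0),(0,0)$. On this block, $L$ is therefore the combination of the three evaluations with weights

$$
\theta,\qquad\theta',\qquad1-\theta-\theta'. \tag{4}
$$

Each weight is the value of $L$ at the square of an affine function, so it is nonnegative. The block $\{k,t\}$ is described symmetrically.

The path of switches forces $L(b_{v_j})=\theta=\theta'$ for all $j$. Hence $L$ is determined by $\theta\in[0,\frac12]$. Conversely, for each such $\theta$, use (4) on the two blocks containing $k$. On every other block, give both switches label 1 with probability $\theta$ and label 0 otherwise. These distributions satisfy the edge equations and agree on shared sensors, so they define a solution $L_\theta$.

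The formulas for $k$ follow from (3), and no switch is invariant. Evaluation at a realization is a solution with $\theta\in\{0,1\}$. Then $\theta=0$, and the realization is $p$. □

The solutions $L_\theta$ exploit the standard fact that locally consistent distributions on a cycle need not extend to a global one [18]. The geometry makes the two false positions of $k$ cancel in every solution. This cancellation can be passed on to arbitrarily many sensors.

**Corollary 1** *For every $m\ge12$ there is a network with $m$ sensors such that $|\mathcal I_r^{\rm sp}|=m-9$ and $\mathcal Z_r^{\rm sp}=\emptyset$ for all $r\ge2$.*

*Proof* Take three translates of $\mathcal N_0$ whose copies $k_1,k_2,k_3$ of $k$ form a triangle. Place the remaining sensors inside it and join each to $k_1,k_2,k_3$. The sensors $k_j$ are invariant by Theorem 1. For a new sensor $i$, write $p_i$ as a convex combination $\sum_j\pi_jp_{k_j}$. Every solution satisfies $\|L(x_i)-p_{k_j}\|\le d_{ik_j}$, so

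$$
\|L(x_i)-p_i\|^2=\sum_j\pi_j\big(\|L(x_i)-p_{k_j}\|^2-d_{ik_j}^2\big)\le0 .
$$

Thus $i$ is invariant. Now use $L_{1/4}$ on each copy. On each new block, translate both sensors by the same random vector, distributed as $x_k$ under $L_{1/4}$. This solution misplaces the nine switches and has all traces positive. □

A *test of radius $R$* is any rule that accepts or rejects a sensor using only the following information: the subnetwork of sensors within $R$ hops in $\mathcal A^s$, their adjacent anchors, the edge lengths, and the moments of the given solution in these sensors. The test is *sound* if, at relative interior solutions of noiseless networks, it accepts only correctly positioned sensors. The trace test is sound and has radius zero.

**Corollary 2** *Let $R\ge1$ and $r\ge2$. Every sound test of radius $R$ for the sparse relaxation of order $r$ rejects the invariant sensor $k$ of $\mathcal N_R$ at every relative interior solution.*

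*Proof* Delete the edge $(v_0,v_1)$. By the proof of Theorem 1, the solution set becomes the triangle $\theta,\theta'\ge0$, $\theta+\theta'\le1$. Its vertex $(1,0)$ is a realization with $x_k=(2,0)$, which we take as the true configuration of the new network.

For $0<\theta=\theta'<\frac12$ we have relative interior solutions of both networks, and the test sees the same information at $k$. Both solutions place $k$ at the origin. This is wrong in the new network, so the test must reject. □

## 5 The dense relaxation

In the dense hierarchy, a sensor cannot be missed at two consecutive orders. The proof uses the standard device of reweighting by a sum of squares; see, for example, [1].

**Theorem 2** *For every network and every $r\ge2$, we have $\mathcal I_r^{\rm sp}\subseteq\mathcal I_r\subseteq\mathcal Z_{r+1}$.*

*Proof* Dense solutions restrict to sparse ones, which gives the first inclusion. Let $i\in\mathcal I_r$ and $L\in\mathcal S_{r+1}$, and let $u$ be a coordinate of $x_i-p_i$. For $w_\pm=1+(u\pm1)^2$, the functional $f\mapsto L(w_\pm f)/L(w_\pm)$ belongs to $\mathcal S_r$. Hence $L(w_\pm u)=0$. Subtracting gives $4L(u^2)=0$. □

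We next show that the additional order is needed for every $r$. The network is a planar form of Saxe's partition construction [15], and the analysis uses two published results.

For $\theta\in\mathbb R$, define a linear functional $E_\theta$ on the functions on $\{0,1\}^N$ by

$$
E_\theta\Big(\prod_{i\in S}b_i\Big)=\prod_{j=0}^{|S|-1}\frac{\theta-j}{N-j}.
$$

Grigoriev [5] proved that $E_\theta(f^2)\ge0$ if $\deg f\le l\le N/2$ and $l-1<\theta<N-l+1$; see also [10, Appendix C]. Gottlieb [3] proved that the inclusion matrix of $(r-1)$-subsets versus $r$-subsets of a $(2r-1)$-set is nonsingular.

**Theorem 3** *For every $r\ge2$ there is a network with $4r-1$ sensors such that $\mathcal I_r\ne\mathcal Z_r$.*

*Proof* Put $N=2r-1$ and $P(t)=\prod_{j=0}^N(t+r-j)$. The polynomial $P(t)/t$ vanishes at $\pm1$ but not at $0$. So there are $-1<\alpha<0<\beta<1$ and $\kappa\neq0$ with

$$
P(t)=\kappa t\qquad\text{for }t\in\{0,\alpha,\beta\}. \tag{5}
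$$

*The network.* Consider points $v_i,v_i'$, $0\le i\le N$, at

$$
x_{v_i}=\Big(-\tfrac12+\sum_{j=1}^i\big(b_j-\tfrac12\big),\ 2i\Big),\qquad x_{v_i'}=x_{v_i}+(0,1). \tag{6}
$$

The points $v_0,v_0'$ are anchors. The true positions come from a vector in $\{0,1\}^N$ with $r$ ones. Join all pairs within each parallelogram $v_{i-1},v_i,v_i',v_{i-1}'$.

Let $k=v_N$ and $\xi=\sum_i b_i-r$, so that (6) gives $x_k=(\xi,2N)$. Join $k$ by an edge of length 2 to a switch with label $b$, true label 0, and positions

$$
(0,\,2N+2)\qquad\text{and}\qquad\Big(\tfrac{\alpha+\beta}2,\ 2N-\sqrt{4-(\beta-\alpha)^2/4}\Big).
$$

Under (6), and modulo $b^2-b$, the polynomial of this edge is

$$
g=(1-b)\xi^2+b(\xi-\alpha)(\xi-\beta)=\xi^2+b\ell,\qquad \ell=\alpha\beta-(\alpha+\beta)\xi .
$$

*Invariance.* Let $L\in\mathcal S_r$. For any quadrilateral $ABCD$, the quantity $\|A-B+C-D\|^2$ is the sum of the squared sides minus the squared diagonals. Applied to successive parallelograms, this shows that the coordinates of $x_{v_i'}-x_{v_i}-(0,1)$ are null. Subtracting the polynomials of $(v_{i-1},v_i')$ and $(v_{i-1},v_i)$ then shows that $x^2_{v_i}-x^2_{v_{i-1}}-2$ is null.

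We may thus use (6), with $b_i=x^1_{v_i}-x^1_{v_{i-1}}+\frac12$. The polynomials $b_i^2-b_i$ and $g$ are null. The identity

$$
((1-b)\xi)^2=(1-b)g+(b^2-b)(\xi^2+\ell)
$$

shows that $(1-b)\xi$ is null. Since

$$
\xi(\xi-\alpha)(\xi-\beta)=\xi g+(1-b)\xi\ell,
$$

$L$ annihilates all multiples of this cubic of degree at most $2r$. By (5), $P(\xi)-\kappa\xi$ is such a multiple. Also $L(P(\xi))=0$, because $P(\xi)$ has degree $2r$ and vanishes on $\{0,1\}^N$. Hence $L(\xi)=0$ and $k\in\mathcal I_r$.

*Positive trace.* Choose positive probabilities $\pi_t$, $t\in\{0,\alpha,\beta\}$, with $\sum\pi_tt=0$. By (5), $\sum\pi_tP(t)=0$. For a polynomial $f$ in $b_1,\dots,b_N,b$, obtain $f_t$ by setting $b=0$ if $t=0$ and $b=1$ otherwise. Define

$$
L(f)=\sum_t\pi_tE_{r+t}(f_t).
$$

All sensor positions are affine in these variables, so $L$ defines a functional on polynomials in the sensor coordinates. It annihilates all multiples of edge polynomials, except possibly those of $g$.

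Let $[h]$ be the coefficient of $b_1\cdots b_N$ in the multilinear reduction of $h$. Checking on multilinear monomials gives

$$
E_{r+t}\big((\xi-t)h\big)=-P(t)\,[h]/N!. \tag{7}
$$

We have $g_t=(\xi-t)(\xi-t')$ for some number $t'$. If $\deg h\le N-1$, then $[(\xi-t')h_t]$ does not depend on $t$. So (7) gives $L(gh)=0$.

Now let $\deg f\le r$. The degree $r$ part of the multilinear reduction of $f_t$ does not depend on $t$. By Gottlieb's theorem, we can write $f_t=(\xi-t)h+q_t$ on the cube, where $\deg h,\deg q_t\le r-1$ and $h$ is independent of $t$. Since $[(\xi-t)h^2+2hq_t]=[\xi h^2]$, equation (7) yields

$$
L(f^2)=\sum_t\pi_tE_{r+t}(q_t^2).
$$

This is nonnegative by Grigoriev's theorem with $l=r-1$. Thus $L\in\mathcal S_r$, and $\operatorname{Tr}_k(L)=L(\xi^2)=\sum\pi_tt^2>0$. □

## 6 Generic networks

The preceding networks rely on exact tangencies and parallelograms. For the dense relaxation of large order, no such coincidence is needed.

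**Theorem 4** *There is an absolute constant $r_0$ with the following property. For every $r\ge r_0$ there are a graph, a sensor $k$ and a nonempty open set $\mathcal U\subseteq\mathbb R^{2\times n}$ such that $k\in\mathcal I_r\setminus\mathcal Z_r$ for all true positions $p\in\mathcal U$.*

The network allows $k$ to leave its true position only if an inconsistent system of parity equations holds. We choose the size of the system so that the relaxation can use the inconsistency against linear functions of $x_k$, but not against $\|x_k-p_k\|^2$.

We specify the network by *reference data*, namely anchor positions and edge lengths, and prove every property for all nearby data. Nonadjacent points may coincide in the reference data.

### 6.1 Constraints that survive perturbation

A *tether* of length $\tau$ between two points is a new sensor joined to each by an edge of length $\tau/2$. It cannot be realized if the ends are more than $\tau$ apart. If their distance lies in $(0,\tau)$, the new sensor has two positions, symmetric about the midpoint of the ends. Both positions persist under small perturbations. The fact that such solvability conditions can eliminate realizations on an open set appears in [8].

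*Wires.* Let $s,t$ be switches with

$$
0<\|s^{(a)}-t^{(a)}\|<\tau<\|s^{(a)}-t^{(1-a)}\|\qquad(a=0,1).
$$

A tether of length $\tau$ between them is realizable exactly when their labels agree. The space of ordered pairs of distinct points in the plane is connected, so any two switches can be joined by a finite chain of such steps. We call the chain a *wire*. By exchanging labels, a wire can also enforce opposite labels.

*Clauses.* Let $\nu_1,\nu_2,\nu_3$ be unit vectors with sum zero, so that

$$
\tfrac13\sum_j\|x-\rho\nu_j\|^2=\|x\|^2+\rho^2. \tag{8}
$$

Take three switches, the $j$th with position 0 at $10\nu_j$ and position 1 at $\sqrt{401}\,\nu_j$. Join each to a common new sensor by a tether of length 20. By (8), the labels $(1,1,1)$ are impossible. If switch $j$ has label 0, placing the new sensor at $-\nu_j$ puts all three distances in $(0,20)$. Together with three wires, this gadget of seven sensors forbids any one chosen assignment to three given switches.

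For nearby data, wires and clauses allow the same labels. Allowed assignments persist by the strict inequalities, and forbidden ones remain forbidden by compactness.

**Lemma 2** *There is an absolute constant $r_0\ge2$ such that the following holds for $r\ge r_0$ and $L\in\mathcal S_r$. Let $B$ contain at most 31 sensors. If $f\in\mathbb R[x_B]_2$ vanishes at all common real zeros of the null polynomials in $\mathbb R[x_B]_2$, then $f$ is null.*

*Proof* Let $f_1,\dots,f_t$ be a basis of these null polynomials. The effective real Nullstellensatz [11] gives an identity

$$
f^{2e}+\sum_jq_j^2=\sum_ih_if_i,\qquad e\ge1.
$$

The degrees of its terms are bounded in terms of the number of variables and the number and degrees of the given polynomials. Here this is an absolute bound, which we take to be $2r_0$. Applying $L$ shows that $f^e$ is null. If $e\ge2$, then $L(f^e)=L(f^{e+1})=0$, so $f^{\lceil e/2\rceil}$ is null. Repeating this step proves the lemma. □

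### 6.2 A frame whose false realizations cancel

We need the false realizations to cancel in the first moments of all sensors that support $k$. We arrange this with reflections across separating pairs of vertices, the ambiguity studied by Hendrickson [7].

For $\rho\in\{3,4\}$, put

$$
\gamma_\rho=\sqrt{9-\rho^2/4},\qquad\gamma'_\rho=\sqrt{16-\rho^2/4},\qquad D_\rho=\gamma_\rho+\gamma'_\rho ,
$$

and let $\zeta=\frac12\sqrt{D_3^2-D_4^2}>0$. A *link* between an anchor $a$ and the sensor $k$ has four new sensors $v,v',w,w'$. Join $v$ to $a$ and $k$ by edges of length 3, and join $v'$ to them by edges of length 4. Join all pairs among $v,v',w,w'$ except $(v,v')$, with the lengths they have in

$$
w=(0,0),\quad w'=(D_4,0),\quad v=(0,\zeta),\quad v'=(D_4,\pm\zeta). \tag{9}
$$

The two signs give the only two shapes of this quadrilateral, with $\|x_v-x_{v'}\|=D_4$ or $D_3$. Consequently, either $x_k=a$, or $x_k$ is the mirror image of $a$ in the line $vv'$ and $\rho=\|x_k-a\|$ is 4 or 3, respectively.

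Given $x_k$ at such a distance $\rho$, the link has four realizations. They differ by the *inner flip*, which reflects $w,w'$ in the line $vv'$, and the *outer flip*, which reflects all four sensors in the line $ak$. These lines are perpendicular and meet at $(a+x_k)/2$. Hence each of the four sensors has average position $(a+x_k)/2$.

The *frame* $H$ consists of $k$ and links to the two anchors $(\pm1,0)$. It has 9 sensors and 18 edges. The anchors are at distance 2, so $x_k$ cannot equal either. Its eight possible positions are

$$
(0,\pm\sqrt8),\qquad(0,\pm\sqrt{15}),\qquad\big(\pm\tfrac74,\pm\tfrac{\sqrt{135}}4\big).
$$

The point $q^*=(0,\sqrt8)$ lies in the interior of the convex hull of the other seven. Their distances from $q^*$ lie between $1.04$ and $7$.

For a fixed integer $N$, the *extended frame* $H^+$ has $3N$ additional tethers of length 20 from $k$ to pinned points. There are $N$ of these points at each $q^*+10\nu_j$, and their positions count as data.

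**Lemma 3** *For all data close enough to the reference data, there is a point $q^\circ$, tending to $q^*$ as the data tend to the reference data, with the following properties.*

(a) *Every realization of $H$ with $\|x_k-q^*\|\le1.01$ has $x_k=q^\circ$.*

(b) *There are finite nonempty sets $\Omega_0,\Omega_1$ of realizations of $H^+$, with $x_k=q^\circ$ on $\Omega_0$ and $x_k\ne q^\circ$ on $\Omega_1$, such that the average of $\Omega_0$ lies in the convex hull of $\Omega_1$.*

*Proof* Start with the reference data. Let $\Omega_0$ consist of the realizations of $H^+$ with $x_k=q^*$, and let $\Omega_1$ consist of all the others. By the midpoint property of links and tethers, the average of the realizations with $x_k=q$ is an affine function of $q$. So the average of $\Omega_0$ is a convex combination of $\Omega_1$ with all weights positive.

We claim that $\Omega_1$ affinely spans the whole configuration space. Suppose $\sum_i c_i^Tx_i$ is constant on $\Omega_1$.

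- Flipping a tether sensor shows that its coefficient vector is parallel to the line through the ends of the tether. This line has more than one direction over $\Omega_1$, so the vector is zero.
- For each link and each $\rho$, two of the positions $(\pm\frac74,\pm\frac{\sqrt{135}}4)$ are at distance $\rho$ from its anchor, in nonparallel directions. By (9), the signed distances of $w,w'$ from the line $vv'$ are nonzero. They are equal for $\rho=4$ and opposite for $\rho=3$. The inner flips therefore give $c_w+c_{w'}=c_w-c_{w'}=0$.
- The outer flips now give $\gamma_\rho c_v=\gamma'_\rho c_{v'}$ for both values of $\rho$. The two ratios $\gamma_\rho/\gamma_\rho'$ differ, so $c_v=c_{v'}=0$.
- Finally $c_k=0$, since the seven positions are not collinear.

Thus the average of $\Omega_0$ is an *interior* point of the convex hull of $\Omega_1$.

The edge equations of $H$ have a nonsingular Jacobian at every realization. Indeed, an infinitesimal motion is rigid on $v,v',w,w'$, which form two nondegenerate triangles with a common edge. It is then rigid on the whole link, because $a$ and $k$ are each attached by two nonparallel edges. Since $k$ is not collinear with the two anchors, the motion vanishes. The same holds for $H^+$, whose tethers are nondegenerate.

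By the implicit function theorem, each realization continues uniquely to nearby data. Flips preserve the edge lengths and $x_k$ for nearby data too. So the continuations of $\Omega_0$ share one position $q^\circ$ of $k$. The interior point condition persists, which proves (b). By compactness, every realization of $H$ for nearby data is close to a reference realization and hence is its continuation. This proves (a). □

### 6.3 A parity system

Let $N=3r-1$, and consider the complete graph on $V=\{1,\dots,N\}$. This auxiliary graph is distinct from the sensor network. Write $\delta(U)$ for the cut of $U\subseteq V$, and $\delta(i)$ for the star at $i$. We use two elementary facts.

(F1) If $\delta(U)=\delta(U')$ and $U\cup U'\ne V$, then $U=U'$.

(F2) A cut with vertex cover $T$ equals $\delta(U)$ for some $U\subseteq T$.

Let $\sigma$ range over the assignments of signs to the edges, and put $\chi_S(\sigma)=\prod_{e\in S}\sigma_e$. Fix signs $c_i$ with $\prod_{i\in V}c_i=-1$, and write $c(U)=\prod_{i\in U}c_i$. The function

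$$
\varphi_i=\tfrac12\big(1-c_i\chi_{\delta(i)}\big)
$$

indicates that the equation $\chi_{\delta(i)}=c_i$ fails. For $T\neq V$, let $\mathbb E_T$ be the average over all $\sigma$ satisfying the equations indexed by $T$. Then $\mathbb E_T\chi_S=c(U)$ if $S=\delta(U)$ with $U\subseteq T$, and $\mathbb E_T\chi_S=0$ otherwise.

Fix a minimum vertex cover $T_S$ of each edge set $S$. Let $\mathcal F_t$ be the span of the $\chi_S$ with $|T_S|\le t$, so that $\mathcal F_t\mathcal F_{t'}\subseteq\mathcal F_{t+t'}$. The next lemma uses the construction of Grigoriev [6] and Schoenebeck [16], with the exact degree counts that we need.

**Lemma 4** *There is a linear map $\psi$ from $\mathcal F_r$ to a Euclidean space such that:*

(a) *$\psi(\varphi_if)=0$ for all $i\in V$ and $f\in\mathcal F_{r-1}$;*

(b) *if $T,T'$ are vertex covers of $S,S'$ with $|T|,|T'|\le r$ and $|T|+|T'|\le2r-2$, then*

$$
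\langle\psi(\chi_S),\psi(\chi_{S'})\rangle=\mathbb E_{T\cup T'}(\chi_S\chi_{S'}).
$$

*Proof* Among the sets $S$ with $|T_S|\le r$, call two equivalent if their symmetric difference is a cut. In each class, fix a member $S_0$ with $|T_{S_0}|$ least. By (F2), choose $U_S\subseteq T_S\cup T_{S_0}$ with $\delta(U_S)=S\triangle S_0$. Define $\psi(\chi_S)=c(U_S)\,e_{[S]}$, where the vectors $e_{[S]}$ are orthonormal and indexed by the classes.

(a) Let $|T_S|\le r-1$ and $S'=S\triangle\delta(i)$. The set $T_S\cup T_{S'}$ covers $\delta(i)$ and has at most $2r-1<N-1$ elements, so it contains $i$. The sets $\{i\}$ and $U_S\triangle U_{S'}$ have the same cut. Both lie in $T_S\cup T_{S'}\cup T_{S_0}$, which has at most $3r-2<N$ elements. They are equal by (F1), so $\psi(\chi_{S'})=c_i\psi(\chi_S)$.

(b) If $S,S'$ are inequivalent, both sides vanish. Otherwise $|T_{S_0}|\le\min(|T|,|T'|)$. By (F2), $S\triangle S_0=\delta(U)$ for some $U\subseteq T\cup T_{S_0}$. Since

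$$
|T\cup T_S\cup T_{S_0}|\le|T|+r+|T'|<N,
$$

(F1) gives $U_S=U\subseteq T\cup T_{S_0}$. Likewise $U_{S'}\subseteq T'\cup T_{S_0}$. Write $S\triangle S'=\delta(W)$ with $W\subseteq T\cup T'$. As $|T\cup T'\cup T_{S_0}|<N$, (F1) gives $W=U_S\triangle U_{S'}$. Both sides of (b) equal $c(W)$. □

### 6.4 Proof of Theorem 4

*The network.* Take $r_0$ from Lemma 2 and let $r\ge r_0$. For every nonempty subset $S$ of a star, introduce one switch, and put $z_S=1-2b_S$. Set $z_\emptyset=1$. Whenever $e\in S$ and $|S|\ge2$, enforce $z_S=z_{S\setminus\{e\}}z_{\{e\}}$ by four clauses.

Add the frame $H$. For each $i\in V$, add a *clamp* consisting of three switches, each joined to $k$ by a tether of length 20. The $j$th switch has position 0 at $q^*+10\nu_j$ and position 1 at $q^*+\sqrt{399}\,\nu_j$. Wire all three so that they have label 1 exactly when $z_{\delta(i)}=-c_i$.

With labels 1, the clamp permits $x_k=q^*$, and by (8) it forces $\|x_k-q^*\|\le1$. For nearby data it permits $x_k=q^\circ$, and by Lemma 3(a) it forces this position.

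The reference data therefore have a realization $p^*$ with $p_k^*=q^*$, obtained by setting $z_S=\chi_S(\sigma)$ for any $\sigma$. The data depend continuously on the true positions. Choose a neighborhood $\mathcal U$ of $p^*$ on which all the preceding properties hold, and fix $p\in\mathcal U$. Then $p_k=q^\circ$.

*Invariance.* Let $L\in\mathcal S_r$, and let $u$ be a coordinate of $x_k-p_k$. Applying Lemma 2 to each step of a wire shows that the linear relation between its end labels is null. Next apply the lemma to three switches and their four clauses, which involve 31 sensors. This shows that $z_S-z_{S\setminus\{e\}}z_{\{e\}}$ is null. Two further applications show that

$$
z_Sz_{S'}-z_{S\triangle\{e\}}z_{S'\triangle\{e\}}\qquad\big(e=ij,\ S\subseteq\delta(i),\ S'\subseteq\delta(j)\big) \tag{10}
$$

and

$$
u\,(z_{\delta(i)}-c_i) \tag{11}
$$

are null. The first uses at most five switches. The second uses the frame, one clamp and one more switch, which make 16 sensors.

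Say that a product $\prod_{i\in T}z_{S_i}$, with $S_i\subseteq\delta(i)$, *represents* the symmetric difference of the $S_i$ on $T$. Two representations of one set on the same $T$ are connected by the moves (10). By Lemma 1, they have the same value under $L$ if $|T|\le2r$. If $|T|\le2r-1$, this remains true after multiplication by $u$.

Partition $V$ into $V_1,V_2,V_3$ of sizes $r,r-1,r$. For $a\ne b$, let

$$
M_{ab}=\prod_{i\in V_a}z_{\{ij\,:\,j\in V_b\}}.
$$

The product $M_{13}M_{31}$ represents the empty set on $2r$ vertices, so its value is 1. Also $L(M_{13}^2)=L(M_{31}^2)=1$. Hence $M_{13}-M_{31}$ is null. We obtain

$$
\begin{aligned}
c(V_1)L(u)&=L\Big(u\prod_{i\in V_1}z_{\delta(i)}\Big)=L(uM_{13}M_{21})=L(uM_{31}M_{21})\\
&=L\Big(u\prod_{i\in V_2\cup V_3}z_{\delta(i)}\Big)=c(V_2\cup V_3)L(u).
\end{aligned}
$$

The first and last equalities use (11), and the third uses the nullity of $M_{13}-M_{31}$. The second and fourth compare representations of $\delta(V_1)$ on $V_1\cup V_2$ and on $V_2\cup V_3$. Since $c(V)=-1$, we conclude that $L(u)=0$. Thus $k\in\mathcal I_r$.

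*Positive trace.* The frame and the tether sensors of the clamps form $H^+$, when the clamp switches are pinned at position 0. By Lemma 3(b), there are weights $\mu(\omega)$, equal to $-1/|\Omega_0|$ on $\Omega_0$ and nonnegative on $\Omega_1$, such that

$$
\sum_\omega\mu(\omega)f(\omega)=0\qquad\text{for every affine function }f. \tag{12}
$$

Call the sensors outside $H^+$, including the clamp switches, the *core*. For each $\sigma$, realize the core with $z_S=\chi_S(\sigma)$. Choose the positions within each wire or clause as a function of its own labels. In the resulting realization $y(\sigma)$, each sensor position depends only on the signs in one star. Fix the center of such a star as the *home* of that sensor.

For a polynomial $F$ of degree at most $r$, the function $F_\omega(\sigma)=F(\omega,y(\sigma))$ belongs to $\mathcal F_r$. Define a bilinear form on these polynomials by

$$
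Q(F,G)=\sum_\omega\mu(\omega)\,\langle\psi(F_\omega),\psi(G_\omega)\rangle .
$$

We claim that, for monomials $F$ and $G$, this depends only on $FG$. Write $FG=M'M''$, where $M'$ involves $H^+$ and $M''$ involves the core. If $\deg M'\le1$, then $Q(F,G)=0$ by (12). Otherwise $\deg M''\le2r-2$. Expanding in characters and applying Lemma 4(b) gives

$$
Q(F,G)=\Big(\sum_\omega\mu(\omega)M'(\omega)\Big)\,\mathbb E_T\,M''(y(\sigma)),
$$

where $T$ is the set of homes occurring in $M''$. This proves the claim. So there is a linear functional $\Delta$ on polynomials of degree at most $2r$ with $\Delta(FG)=Q(F,G)$. By (12), $\Delta(1)=0$.

If $g$ is an edge polynomial, then $g_\omega$ is zero, except for an edge between a clamp switch and its tether sensor toward $k$. In that case $g_\omega$ is a constant multiple of some $\varphi_i$. By Lemma 4(a), $\psi((gh)_\omega)=0$ whenever $\deg h\le r-2$. Hence $\Delta$ annihilates all multiples of $g$ of degree at most $2r$.

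It remains to offset the negative weights. For $\omega\in\Omega_0$, turn $(\omega,y(\sigma))$ into a realization $x(\omega,\sigma)$ of the whole network. To do so, whenever $\varphi_i(\sigma)=1$, move the tether sensors of clamp $i$ to fixed positions compatible with $x_k=p_k$ and labels 1. Each moved coordinate changes by a constant multiple of $\varphi_i$. Thus $F^*_\omega(\sigma)=F(x(\omega,\sigma))$ satisfies

$$
F^*_\omega-F_\omega\in\sum_i\varphi_i\mathcal F_{r-1},\qquad\text{so}\qquad\psi(F^*_\omega)=\psi(F_\omega).
$$

Let $L_0$ be the average of the evaluations at $x(\omega,\sigma)$, over all $\omega\in\Omega_0$ and all $\sigma$. Choose $C>0$ such that $\|\psi(f)\|^2$ is at most $C$ times the average of $f^2$, for all $f\in\mathcal F_r$. Then

$$
\Delta(F^2)\ \ge\ -\frac1{|\Omega_0|}\sum_{\omega\in\Omega_0}\|\psi(F^*_\omega)\|^2\ \ge\ -C\,L_0(F^2).
$$

Consequently $L=L_0+C^{-1}\Delta$ belongs to $\mathcal S_r$. Since $L(x_k)=p_k$ and $\|\psi(1)\|=1$,

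$$
\operatorname{Tr}_k(L)=L(\|x_k-p_k\|^2)=C^{-1}\sum_{\omega\in\Omega_1}\mu(\omega)\,\|\omega_k-p_k\|^2>0 .
$$

Hence $k\notin\mathcal Z_r$. □

## 7 Conclusion and further remarks

The characterization of invariant sensors by zero trace, valid for noiseless ESDP, fails for the sparse and dense SOS relaxations of every order $r\ge2$. In the sparse hierarchy, one sensor can be missed at all orders, and no test of bounded radius repairs the failure. In the dense hierarchy, the delay is at most one order, and this bound is attained at every order. For large orders it is attained on an open set, and hence by generic networks.

Theorem 4 concerns only the dense relaxation, and its constant $r_0$ comes from a general Nullstellensatz bound that we have not tried to reduce. Our counterexamples for Nie's two relaxations of order two use special positions. We do not know whether either of these two relaxations has a generic counterexample.

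## References

1. Barak, B., Kothari, P.K., Steurer, D.: Quantum entanglement, sum of squares, and the log rank conjecture. In: Proc. 49th STOC, pp. 975–988 (2017)
2. Biswas, P., Ye, Y.: Semidefinite programming for ad hoc wireless sensor network localization. In: Proc. 3rd IPSN, pp. 46–54 (2004)
3. Gottlieb, D.H.: A certain class of incidence matrices. Proc. Am. Math. Soc. **17**, 1233–1237 (1966)
4. Gouveia, J., Pong, T.K.: Comparing SOS and SDP relaxations of sensor network localization. Comput. Optim. Appl. **52**, 609–627 (2012)
5. Grigoriev, D.: Complexity of Positivstellensatz proofs for the knapsack. Comput. Complex. **10**, 139–154 (2001)
6. Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theor. Comput. Sci. **259**, 613–622 (2001)
7. Hendrickson, B.: Conditions for unique graph realizations. SIAM J. Comput. **21**, 65–84 (1992)
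8. Jackson, B., Jordán, T., Szabadka, Z.: Globally linked pairs of vertices in equivalent realizations of graphs. Discrete Comput. Geom. **35**, 493–512 (2006)
9. Lasserre, J.B., Laurent, M., Rostalski, P.: Semidefinite characterization and computation of zero-dimensional real radical ideals. Found. Comput. Math. **8**, 607–647 (2008)
10. Lee, T., Prakash, A., de Wolf, R., Yuen, H.: On the sum-of-squares degree of symmetric quadratic functions. arXiv:1601.02311 (2016)
11. Lombardi, H., Perrucci, D., Roy, M.-F.: An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem. Mem. Am. Math. Soc. **263**(1277) (2020)
12. Nie, J.: Sum of squares method for sensor network localization. Comput. Optim. Appl. **43**, 151–179 (2009)
13. Pong, T.K.: Edge-based semidefinite programming relaxation of sensor network localization with lower bound constraints. Comput. Optim. Appl. **53**, 23–44 (2012)
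14. Pong, T.K., Tseng, P.: (Robust) edge-based semidefinite programming relaxation of sensor network localization. Math. Program. **130**, 321–358 (2011)
15. Saxe, J.B.: Embeddability of weighted graphs in $k$-space is strongly NP-hard. In: Proc. 17th Allerton Conference, pp. 480–489 (1979)
16. Schoenebeck, G.: Linear level Lasserre lower bounds for certain $k$-CSPs. In: Proc. 49th FOCS, pp. 593–602 (2008)
17. Tseng, P.: Second-order cone programming relaxation of sensor network localization. SIAM J. Optim. **18**, 156–185 (2007)
18. Wainwright, M.J., Jordan, M.I.: Graphical models, exponential families, and variational inference. Found. Trends Mach. Learn. **1**, 1–305 (2008)
19. Wang, Z., Zheng, S., Ye, Y., Boyd, S.: Further relaxations of the semidefinite programming approach to sensor network localization. SIAM J. Optim. **19**, 655–673 (2008)
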